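# How Much Can a Connected Public Good Cost When Players Hold Several Positions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let public output be the size of the largest connected set of active positions in a network, and let only active players pay for it. Angulo (2026) proved that, among connected networks, the path loses the most expected output when one uniformly chosen position is withdrawn. We extend this theorem to any number of withdrawals. When $k$ of $N$ positions are withdrawn uniformly at random, the path minimizes the expectation of every nondecreasing convex function of surviving output. It alone minimizes the mean if at least four positions survive. On any connected network, the probability that output is at most a given level exceeds the path's by no more than $k/N$, and this margin is sharp. Hence, if positions are assigned by lottery after players decide whether to participate, the path finances the largest bill under convex benefits. Under arbitrary nondecreasing benefits it falls short by at most the largest individual gain from the good. If holdings can instead be designed, the largest bill that $n$ players with a common linear benefit can finance is exactly $m(N+1-m)$ times the unit benefit, where $m=\min\{n,\lceil N/2\rceil\}$.

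## 1. Introduction

Four towns in a valley run a flood-warning system with eight radio stations, two per town. Every town hears the warnings, and the value of the system is the largest number of stations that can communicate with one another. A town that leaves the agreement stops paying and shuts down both of its stations. It can therefore be charged no more than the value that these two closures destroy together.

Suppose that each connected station is worth one unit to each town and that stations are allotted by lottery once the agreement is signed. The towns can then finance a bill of $91/7$ on a star, $92/7$ on a cycle, and $111/7$ on a path. If the stations are instead dealt out in rotation, both the path and the cycle finance a bill of $20$. Could another network do better? Does the answer depend on how many stations a town holds, or on how it values the warnings?

Angulo (2026) introduced this financing problem with one position per player. The central extremal result of that paper, its Theorem 2, says that the losses from single withdrawals in a connected network of order $N$ sum to at most

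$$F_N=\left\lfloor\frac{(N+1)^2}{4}\right\rfloor ,$$

and that only the path attains this value when $N\ge5$. With a common linear benefit, voluntary payments therefore cover asymptotically at most one quarter of gross social benefit. The paper notes that its comparison leaves out targeted, repeated, and correlated failures, and that its conclusions about the path are derived for linear benefits. We treat withdrawals of any size, chosen either at random or by design, and we allow nonlinear benefits.

### 1.1. Summary of contributions

Our main result compares the distribution of surviving output across connected networks when $k$ uniformly chosen positions are withdrawn (Theorem 1). The path is the least resilient network for every $k$ and every nondecreasing convex valuation of output. We determine all networks that tie with it in expected output. With two or three survivors every tree ties, and with four or more no other network does. The case $k=1$ is Angulo's upper bound together with its equality cases.

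Convexity cannot simply be dropped, because a star collapses when it loses its hub. We show that no network departs from the comparison by more than the probability of losing one specified position. At every output level, the distribution function of a connected network is at most that of the path plus $k/N$. The extra term is unnecessary at levels of at least half the number of survivors. The comparisons carry over to correlated failures that treat positions symmetrically (Corollary 1). Among 2-connected networks, the cycle replaces the path in the convex comparison (Corollary 2).

These results answer the financing question when holdings are drawn by lottery (Corollary 3). Players may have holdings of different sizes and different nondecreasing benefit functions. The path is optimal if these functions are convex. In general, its total capacity is within the largest individual gain from the good of the optimum.

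We also solve the problem in which the network and the holdings are both chosen, for a common nondecreasing convex benefit and unrestricted holding sizes (Theorem 2). A path with holdings in rotation is optimal. With linear benefits and $k\ge2$ positions per player, a cycle does equally well.

Finally, we find what replaces one quarter (Proposition 1). With a common linear benefit, a fixed number $k\ge2$ of positions per player, and many players, the largest financeable share of gross social benefit tends to

$$1-\frac1{k+1}\sum_{j=1}^{k+1}\frac1j\quad\text{under a lottery},\qquad 1-\frac1k\quad\text{under design}.$$

### 1.2. Related work

The participation game, the notion of cost-bearing capacity, and the reduction to spanning trees come from Angulo (2026). Our Lemma 1 adapts that paper's supportability argument, which already allows nonlinear benefits. Its extremal proof expresses each single-vertex loss through a branch size at a centroid. Joint losses also depend on how the withdrawn vertices lie relative to one another, and our proof takes a different route.

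We straighten a tree by repeatedly joining two pendant paths. This operation reverses a generalized tree shift of Csikvári (2010, 2013), which was inspired by a transformation of Kelmans (1981). Csikvári, and Bollobás and Tyomkyn (2010), used such shifts to prove extremal properties of paths and stars. The operation is thus not ours. What we add is its effect on the largest surviving component. A single shift can move a threshold probability in the wrong direction, and the bound $k/N$ comes from charging these errors to disjoint events along a whole sequence of shifts.

Work on node reliability asks whether all survivors remain connected (Goldschmidt et al., 1994; Brown and Mol, 2017). This is the highest threshold in our comparison, at which Theorem 1(iii) reduces to the familiar fact that the path has the fewest connected sets of each size. Vince (2021) and Haslegrave (2021) proved that the path minimizes the average size of a connected set. Our averages also include disconnected sets.

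Two recent papers study neighboring questions. Uğurlu (2026) compares optimal attacks on a given graph under different measures of damage, one of which is the largest component. Lombardi et al. (2026) design networks under independent node failures when links are costly and benefits decay with distance.

## 2. The model

Let $G=(V,E)$ be a finite, simple, connected graph with $N\ge3$ vertices, called *positions*. For $S\subseteq V$, let $L_G(S)$ be the order of a largest component of $G[S]$, with $L_G(\varnothing)=0$. We write $P_N$ for the path and $C_N$ for the cycle on $N$ vertices.

There are $n$ players, where $2\le n\le N$. Player $i$ controls a nonempty *holding* $H_i$ of size $k_i$, and the holdings partition $V$. An active player operates all her positions, and an inactive player operates none. If $S$ is the set of positions in operation, player $i$ receives $B_i(L_G(S))$ whether or not she is active.

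Each benefit function $B_i:\{0,\dots,N\}\to\mathbb R$ is nondecreasing. We extend it by linear interpolation and call it convex if the extension is convex. The *linear case* is $B_i(x)=bx$ for all $i$, with $b>0$.

The active players must cover a cost $C\ge0$. Before they choose, an institution commits to nonnegative charges summing to $C$ for each nonempty set of active players. A player's payoff is her expected benefit minus her charge. Full participation is *supportable* if it is a Nash equilibrium under some such rule.

Holdings are assigned in one of two ways.

- Under a **lottery**, the sizes $k_i$ are fixed, and a uniformly random partition with these sizes is drawn after the players choose.
- Under **design**, the partition is fixed and known beforehand.

When $n=N$ and benefits are linear, both give the full-participation capacity studied by Angulo (2026).

## 3. Results

### 3.1. Participation incentives and capacity

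Define player $i$'s payment ceiling and the group's *cost-bearing capacity* by

$$v_i=B_i(N)-\mathbb E\,B_i\bigl(L_G(V\setminus H_i)\bigr),\qquad \Gamma=\sum_{i=1}^n v_i .$$

Under design the expectation is redundant.

**Lemma 1 (Capacity).** *Full participation is supportable if and only if $C\le\Gamma$.*

*Proof.* A player charged $c_i$ at full participation gains $c_i-v_i$ by leaving, and there are no other deviations. Equilibrium is therefore equivalent to $c_i\le v_i$ for all $i$. Since every $v_i\ge0$, nonnegative charges that meet these bounds and sum to $C$ exist exactly when $C\le\Gamma$. ∎

### 3.2. Network architecture and any number of withdrawals

For $1\le k\le N-1$, put $s=N-k$ and

$$X_k(G)=L_G(S),\qquad S\text{ a uniformly random $s$-subset of }V.$$

On the path, the withdrawn positions separate the survivors into $k+1$ possibly empty runs. The vector of run lengths is uniform over the nonnegative integer vectors with sum $s$. Inclusion–exclusion gives, for integers $t\ge1$,

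$$\Pr\bigl(X_k(P_N)\le t\bigr)=\binom Nk^{-1}\sum_{0\le j\le s/(t+1)}(-1)^j\binom{k+1}{j}\binom{N-j(t+1)}{k}.$$

All the bounds in the next theorem are therefore explicit.

**Theorem 1 (Sharp bounds for $k$ withdrawals).** *Let $G$ be connected of order $N\ge3$, let $1\le k\le N-1$, and let $s=N-k$.*

*(i) For every nondecreasing convex $B$,*

$$\mathbb E\,B\bigl(X_k(G)\bigr)\ \ge\ \mathbb E\,B\bigl(X_k(P_N)\bigr).$$

*(ii) If $s\ge4$, then $\mathbb E X_k(G)=\mathbb E X_k(P_N)$ if and only if $G\cong P_N$. If $s\in\{2,3\}$, this equality holds if and only if $G$ is a tree. If $s=1$, it always holds.*

*(iii) For every integer $t\ge1$,*

$$\Pr\bigl(X_k(G)\le t\bigr)\ \le\ \Pr\bigl(X_k(P_N)\le t\bigr)+\frac kN .\tag{1}$$

*The term $k/N$ can be omitted when $2t\ge s$. The star attains equality in (1) whenever $s>(k+1)t$.*

The proof is in Appendix A. It turns a spanning tree into a path by removing one leaf at a time through a change of one edge. Pairing each surviving set with a second set of the same size gives (i). For (iii), we identify the surviving sets on which a step can go the wrong way and bound their total probability.

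To see what the theorem says when $k=1$, write $\rho_G(v)=N-L_G(V\setminus\{v\})$. The $j$th position of the path has $\rho_{P_N}(j)=\min\{j,N+1-j\}$, and these numbers sum to $F_N$. Parts (i) and (ii) give

$$\sum_{v\in V}\rho_G(v)\le F_N,\qquad\text{strictly if }N\ge5\text{ and }G\not\cong P_N.\tag{2}$$

The exceptional star on four vertices in Angulo's theorem is the first instance of the tie among all trees when three positions survive.

Call a random surviving set *exchangeable* if its law is invariant under permutations of $V$. Independent failures with a common probability are one example. Failures driven by a common shock of random severity are another.

**Corollary 1 (Correlated failures).** *Let $G$ be connected, let $P_N$ be a path on the same vertex set, and let $S$ be exchangeable, with each position missing with probability $\pi$. For every nondecreasing convex $B$ and every integer $t\ge1$,*

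$$\mathbb E\,B(L_G(S))\ge\mathbb E\,B(L_{P_N}(S)),\qquad \Pr(L_G(S)\le t)\le\Pr(L_{P_N}(S)\le t)+\pi .$$

*Proof.* Given its size, $S$ is uniform. Sizes $0$ and $N$ give the same output on both networks. Apply Theorem 1 to the other sizes and average, using $\mathbb E(N-|S|)/N=\pi$. ∎

A designer may require the network to stay connected after any one failure. The theorem also identifies the least resilient network under this requirement.

**Corollary 2 (2-connected networks).** *Let $G$ be 2-connected of order $N\ge4$, and let $2\le k\le N-1$. For every nondecreasing convex $B$,*

$$\mathbb E\,B(X_k(G))\ge\mathbb E\,B(X_k(C_N)).$$

*If $N-k\ge4$, the cycle is the only 2-connected minimizer of $\mathbb E X_k$.*

*Proof.* Withdraw the positions in random order and condition on the first one, $v$. The output is then distributed as $X_{k-1}(G-v)$, and $G-v$ is connected. On the cycle it is distributed as $X_{k-1}(P_{N-1})$. Theorem 1(i) gives the inequality.

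If $N-k\ge4$ and the means are equal, Theorem 1(ii) makes every $G-v$ a path. Here $N\ge6$, so a vertex with three neighbors would keep all three in some $G-v$. Thus $G$ has maximum degree two and is a cycle. ∎

### 3.3. Holdings drawn by lottery

Under a lottery, the output left by player $i$'s departure is distributed as $X_{k_i}(G)$. Fix the holding sizes and benefit functions, and write $\Gamma(G)$ for the capacity.

**Corollary 3 (Capacity under a lottery).** *Let $G$ be connected.*

*(i) If every $B_i$ is nondecreasing and convex, then $\Gamma(G)\le\Gamma(P_N)$. If also some player with $k_i\le N-4$ has a strictly increasing benefit, the path is the only maximizer.*

*(ii) For arbitrary nondecreasing benefits,*

$$\Gamma(G)-\Gamma(P_N)\ \le\ \sum_{i=1}^n\frac{k_i}{N}\left[B_i\!\left(\left\lceil\frac{N-k_i}{2}\right\rceil\right)-B_i(1)\right]\ \le\ \max_i\,\bigl[B_i(N)-B_i(1)\bigr].$$

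*Proof.* The inequality in (i) follows from Theorem 1(i), applied to each player. If $B_i$ is strictly increasing and convex, put $\varepsilon=B_i(1)-B_i(0)>0$. Then $B_i(x)-\varepsilon x$ is nondecreasing and convex. If $k_i\le N-4$ and $G\not\cong P_N$, Theorem 1(ii) applied to the term $\varepsilon x$ makes player $i$'s inequality strict.

For (ii), any random variable $X$ with values in $\{1,\dots,s\}$ satisfies

$$\mathbb E\,B(X)=B(s)-\sum_{t=1}^{s-1}\bigl[B(t+1)-B(t)\bigr]\Pr(X\le t).$$

Apply Theorem 1(iii) to each term, with $k=k_i$. The error $k_i/N$ is needed only for $t\le\lceil s/2\rceil-1$, which gives the first inequality. The second follows from $\sum_i k_i=N$. ∎

Both inequalities in (ii) can be equalities. Take $n=N\ge4$ and the concave benefit $B_i(x)=\min\{x,2\}$. The path has capacity zero, the star has capacity one, and both bounds equal one. Diminishing returns can thus make another network better than the path. However many players there are, its advantage is limited by what one player gains from the good.

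### 3.4. Holdings chosen by design

For a fixed partition $H=(H_1,\dots,H_n)$, let

$$r_i=N-L_G(V\setminus H_i),\qquad R(G,H)=\sum_{i=1}^n r_i .$$

Capacity in the linear case is $bR(G,H)$. On a path or cycle with consecutively numbered positions, holdings are *in rotation* if player $i$ holds the positions congruent to $i$ modulo $n$.

**Theorem 2 (Sharp bound for designed holdings).** *Let $N\ge3$, $2\le n\le N$, and $m=\min\{n,\lceil N/2\rceil\}$. Consider all connected networks of order $N$ and all partitions into $n$ nonempty holdings.*

*(i) We have $R(G,H)\le m(N+1-m)$. The path with holdings in rotation attains equality.*

*(ii) Suppose that $n\ge3$ and $N\ge5$. Some partition attains equality on $G$ if and only if $G\cong P_N$, or $G\cong C_N$ and $N/n$ is an integer at least two.*

*(iii) If all players have the same nondecreasing convex benefit, the path with holdings in rotation maximizes capacity.*

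Appendix B gives the proof. When $n=N$, the bound in (i) is $F_N$. When $N\ge2n-1$, it says that a departing player leaves behind, on average, at least $n-1$ connected positions.

Part (ii) changes the relation between finance and fragility. With one position per player, the cycle has the smallest possible capacity in the linear case, $bN$. With $k\ge2$ positions per player in rotation, it has the largest, although no single failure disconnects it.

### 3.5. The voluntary-financing gap

In the linear case, full participation creates gross social benefit $bnN$. The ratio $\Gamma/(bnN)$ is the largest share of this benefit that voluntary payments can cover. Put

$$\mu_k=\frac1{k+1}\sum_{j=1}^{k+1}\frac1j .$$

This is the classical expected length of the longest piece of a unit stick broken at $k$ uniform points (see Holst, 1980).

**Proposition 1 (Financeable share).** *For every connected $G$ of order $N\ge3$ and every $1\le k\le N-1$,*

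$$\mathbb E X_k(G)\ge(N-k)\mu_k,\qquad\text{while}\qquad \mathbb E X_k(P_N)\le(N-k)\mu_k+\sqrt{N-k}.\tag{3}$$

*In the linear case with $k$ positions per player, so that $N=kn$, the following hold.*

*(i) Under a lottery, the maximum of $\Gamma/(bnN)$ over connected networks tends to $1-\mu_k$ as $n\to\infty$ with $k$ fixed.*

*(ii) Under design with $k\ge2$, the maximum over connected networks and holdings is exactly $1-1/k+1/N$.*

*Proof.* Let $\xi_0,\dots,\xi_k$ be independent standard exponential variables, and let $D_j=\xi_j/\sum_l\xi_l$. The vector $D$ is uniform on the simplex and independent of $\sum_l\xi_l$. Hence

$$\mathbb E\max_jD_j=\frac{\mathbb E\max_j\xi_j}{k+1}=\mu_k .$$

Given $D$, let $Y$ be multinomial with $s=N-k$ trials and probability vector $D$. Each nonnegative integer vector $y$ with sum $s$ has unconditional probability

$$\frac{s!}{\prod_j y_j!}\cdot\frac{k!\prod_j y_j!}{(s+k)!}=\binom Nk^{-1}.$$

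Thus $\max_jY_j$ is distributed as $X_k(P_N)$. Since $\mathbb E[Y\mid D]=sD$, Jensen's inequality and Theorem 1(i) give the first bound in (3). The second follows from

$$\max_jY_j\le s\max_jD_j+\|Y-sD\|_2,\qquad \mathbb E\|Y-sD\|_2^2=s\,\mathbb E\sum_jD_j(1-D_j)\le s .$$

By Corollary 3(i), the maximum in (i) is $1-\mathbb E X_k(P_N)/N$, and (3) gives its limit. In (ii) we have $m=n$, and rotation gives each player $k$ positions. Theorem 2(i) then gives the maximum $(N+1-n)/N$. ∎

The lottery limits for $k=1,2,3$ are $1/4$, $7/18$, and $23/48$. Design raises the last two to $1/2$ and $2/3$.

## 4. Discussion and conclusion

The path's extremal role extends to every number of uniformly chosen withdrawals. It is exact for nondecreasing convex valuations of output. For other nondecreasing valuations it holds up to an error governed by the probability of losing one position. Some symmetry in the failures is necessary: if one specified position is certain to fail, a star centered there retains at most one unit of output.

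The financeable share, by contrast, depends strongly on ownership. In the linear case with many players, the uncovered share is of order $(\log k)/k$ for large holdings drawn by lottery and equals $1/k$ in the limit for designed holdings with $k\ge2$. The logarithm is the cost of the uneven spacing that a lottery produces.

Our financing results concern the existence of a committed rule that supports full participation. They do not address equilibrium selection. Theorem 2 also assumes a common convex benefit and leaves the holding sizes to the designer. We have not solved the design problem for general prescribed sizes or for heterogeneous or concave benefits.

## Appendix A. Proof of the bounds for $k$ withdrawals

Deleting an edge never increases $L_G(S)$. It therefore suffices to prove the inequalities of Theorem 1 for trees. We write $y^+=\max\{y,0\}$.

### A.1. Merging two legs

A *leg* at a vertex $x$ of a tree $T$ is a component of $T-x$ that is a path and is joined to $x$ at one of its ends. Suppose that $x$ has degree at least three and has legs $q_1\cdots q_\ell$ and $w_1\cdots w_p$, with $q_1$ and $w_1$ adjacent to $x$. *Merging* them produces the tree

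$$T'=T-xw_1+q_\ell w_1 .$$

This tree has the *merged leg* $q_1\cdots q_\ell w_1\cdots w_p$ at $x$ and has one leaf fewer than $T$.

Every tree other than a path admits a merge. Indeed, fix a leaf $z$ and take a vertex $x$ of degree at least three that is farthest from $z$. At least two components of $T-x$ avoid $z$, and all such components are legs.

Fix a merge, and put

$$q_0=x,\qquad Q=\{q_0,\dots,q_\ell\},\qquad W=\{w_1,\dots,w_p\},\qquad A=V\setminus(Q\cup W).$$

If $Q\subseteq S$, the components of $T[S]$ and $T'[S]$ have the same vertex sets, so $L_T(S)=L_{T'}(S)$.

Otherwise, the indicator of $S$ along $q_0,\dots,q_\ell$ can be written uniquely as a word $1^\alpha\omega1^\beta$, where $\omega$ begins and ends with $0$ and may be a single letter. Place two sets in the same *class* if they agree outside $Q$ and have the same word $\omega$. With $\sigma=\ell+1-|\omega|$, a class consists of sets $S_0,\dots,S_\sigma$, where $S_\alpha$ has initial run $\alpha$ and terminal run $\beta=\sigma-\alpha$. All members of a class have the same size.

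The following numbers are constant on a class:

- $a$ is the total order of the components of $T[S\cap A]$ that contain a neighbor of $x$;
- $d$ is the length of the initial run of vertices of $S$ along $w_1,\dots,w_p$;
- $M$ is the larger of $L_T(S\setminus Q)$ and the length of the longest run of ones in $\omega$.

In particular, $d\le M$.

In $T$, the $a+d$ vertices counted above join the initial run when $\alpha\ge1$. In $T'$, the $d$ vertices join the terminal run instead. All other components have order at most $M$, and the output in either tree is at least $M$. Hence

$$L_T(S_\alpha)=\begin{cases}\max\{M,\ \alpha+a+d,\ \beta\},&\alpha\ge1,\\ \max\{M,\ \beta\},&\alpha=0,\end{cases}\tag{4}$$

$$L_{T'}(S_\alpha)=\begin{cases}\max\{M,\ \alpha+a,\ \beta+d\},&\alpha\ge1,\\ \max\{M,\ \beta+d\},&\alpha=0.\end{cases}\tag{5}$$

### A.2. Three lemmas

**Lemma 2 (Convex comparison).** *Let $B$ be nondecreasing and convex. In every class, whenever $\alpha+\beta=\sigma$,*

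$$B(L_T(S_\alpha))+B(L_T(S_\beta))\ \ge\ B(L_{T'}(S_\alpha))+B(L_{T'}(S_\beta)).\tag{6}$$

*Consequently, $\mathbb E\,B(X_k(T))\ge\mathbb E\,B(X_k(T'))$.*

*Proof.* By symmetry, assume $\alpha\ge\beta$. If $\alpha=0$, both sides equal $2B(M)$. Otherwise define, for $0\le u\le a+d$,

$$g(u)=\begin{cases}B\bigl(\max\{M,\ \alpha+u,\ \beta+a+d-u\}\bigr),&\beta\ge1,\\ B\bigl(\max\{M,\ \alpha+u\}\bigr),&\beta=0.\end{cases}$$

The function $g$ is convex. By (4), (5), and $d\le M$, the four terms of (6) are, in order, $g(a+d)$, $g(0)$, $g(a)$, and $g(d)$. Convexity gives $g(a+d)+g(0)\ge g(a)+g(d)$.

Sum (6) over $\alpha$ and over all classes of $s$-sets. The sets containing $Q$ contribute equally to the two expectations, so the last claim follows. ∎

**Lemma 3 (Strict comparison for three leaves).** *If $T$ has exactly three leaves and $4\le s\le N-1$, then $\mathbb E X_k(T)>\mathbb E X_k(P_N)$.*

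*Proof.* The tree consists of three legs at a vertex $x$. Name them so that $|A|\ge p\ge\ell$. Then $T'$ is a path, and $|A|\ge2$ because $N\ge5$. It suffices to find one class of $s$-sets in which (6) is strict for the identity function $B$.

Start from $(a,d,\beta)=(2,1,0)$. In unit steps, raise $a$ to $|A|$, then $d$ to $p$, and then $\beta$ to $\ell-1$. The sum $1+a+d+\beta$ takes every value from $4$ to $N-1$. Stop when it equals $s$. At that point,

$$a\ge2,\qquad 1\le d\le a,\qquad 0\le\beta<a .$$

Let $S$ consist of $x$, the $a$ vertices of $A$ nearest to $x$, the first $d$ vertices of $W$, and the last $\beta$ vertices of $Q$. Since $\beta\le\ell-1$, we have $q_1\notin S$. Thus $S$ is the member $S_1$ of its class, and $M=a$.

If $\beta=0$, the left side of (6) is $(1+a+d)+a$ and the right side is $(1+a)+\max\{a,1+d\}$. The left side is larger because $a\ge2$ and $d\ge1$.

If $\beta\ge1$, then

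$$L_T(S_1)=1+a+d>\max\{1+a,\beta+d\}=L_{T'}(S_1),$$

$$L_T(S_\beta)=\beta+a+d>\max\{\beta+a,1+d\}=L_{T'}(S_\beta).$$

Again (6) is strict. ∎

Fix an integer $t\ge1$. Call $S$ *exceptional* for the merge if all of the following hold:

- $x\notin S$ and $L_T(S)\le t$;
- the merged leg contains $t+1$ consecutive vertices of $S$;
- $|S|>2t$.

**Lemma 4 (Threshold comparison).** *For a uniformly random $s$-set $S$,*

$$\Pr(L_T(S)\le t)\le\Pr(L_{T'}(S)\le t)+\Pr(S\text{ is exceptional}).$$

*Proof.* It suffices to compare counts within each class. If $M>t$, neither tree has output at most $t$ on any member. Assume therefore that $d\le M\le t$.

By (4) and (5), the indices for which output is at most $t$ in $T$ and in $T'$ form, respectively, the integer intervals

$$I=\bigl\{\alpha:\ (\sigma-t)^+\le\alpha\le\min\{\sigma,(t-a-d)^+\}\bigr\},$$

$$I'=\bigl\{\alpha:\ (\sigma+d-t)^+\le\alpha\le\min\{\sigma,(t-a)^+\}\bigr\}.$$

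Suppose first that $a+d\le t$. Put $\delta=(\sigma+d-t)^+-(\sigma-t)^+$, so that $0\le\delta\le d$. Every $\alpha\in I$ satisfies

$$(\sigma+d-t)^+\le\alpha+\delta\le t-a .$$

We also have $\alpha+\delta\le\sigma$. This is clear if $\delta=0$. If $\delta>0$, then $\delta\le\sigma+d-t$, and so

$$\alpha+\delta\le(t-a-d)+(\sigma+d-t)=\sigma-a .$$

Translation by $\delta$ therefore maps $I$ into $I'$, and $|I|\le|I'|$.

Now suppose that $a+d>t$. Then $I\subseteq\{0\}$, so $|I|>|I'|$ is possible only if $I=\{0\}$ and $I'=\varnothing$. Since $d\le t$, we have $(\sigma+d-t)^+\le\sigma$. Emptiness of $I'$ thus forces $(\sigma+d-t)^+>(t-a)^+$, which implies

$$\sigma+d>t\qquad\text{and}\qquad\sigma+a+d>2t .$$

The set $S_0$ omits $x$ and has $L_T(S_0)\le t$. It contains $\sigma+d$ consecutive vertices of the merged leg and has at least $\sigma+a+d$ elements. It is therefore exceptional, and it accounts for the excess $|I|-|I'|=1$. ∎

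### A.3. Proof of Theorem 1

*Part (i).* Take a spanning tree of $G$, merge legs until a path remains, and apply Lemma 2 at each step.

*Part (ii).* If $s=1$, output is always one.

Let $s\in\{2,3\}$. In a forest on $s$ vertices, the order of a largest component is one more than the number of edges. Every tree on $V$ has $N-1$ edges, each contained in $S$ with the same probability. All trees therefore have the same expected output.

Suppose that $G$ has a spanning tree $T$ and a further edge $uv$. If $s=2$, take $S=\{u,v\}$. If $s=3$, then $N\ge4$, and at most one vertex is adjacent in $T$ to both $u$ and $v$. Take $S=\{u,v,w\}$, where $w$ is a third vertex that is not adjacent in $T$ to both. In either case, adding $uv$ to $T[S]$ gives a forest with one more edge. Hence $L_G(S)>L_T(S)$, and $G$ does not attain equality.

Now let $s\ge4$. A tree that is not a path can be reduced by merges to a tree with exactly three leaves. By Lemmas 2 and 3, its expected output strictly exceeds that of the path. So if $G$ attains equality, any spanning tree $T$ of $G$ is a path, and $L_G(S)=L_T(S)$ for every $s$-set $S$.

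Suppose that $G$ has an edge $uv$ outside $T$, and choose $w$ strictly between $u$ and $v$ on $T$. The graph $G-w$ is connected. Because $s\le N-1$, we can enlarge $\{u,v\}$ to a connected $s$-set $S$ of $G-w$. This set is disconnected in $T$, so $L_G(S)=s>L_T(S)$, a contradiction. Thus $G\cong P_N$.

*Part (iii).* Let $T_0$ be a spanning tree of $G$, and fix one of its leaves $z$. As long as $T_{i-1}$ is not a path, choose a vertex $x_i$ of degree at least three that is farthest from $z$. Merge two legs at $x_i$ that avoid $z$. Call the new tree $T_i$ and its merged leg $\Lambda_i$. The vertex $z$ remains a leaf, and the process ends at a path $T_h$.

A merge deletes only an edge incident with a vertex of degree at least three, and it creates no new vertex of degree at least three. The vertices of $\Lambda_j$ have degree at most two in $T_j$. Two facts follow.

- **(a)** For $j<i$, the path $\Lambda_j$ is a subgraph of $T_{i-1}$.
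- **(b)** Neither $x_i$ nor $z$ belongs to $\Lambda_1\cup\dots\cup\Lambda_i$.

Let $\mathcal E_i$ be the event that $\Lambda_i$ contains $t+1$ consecutive vertices of $S$, and put

$$\mathcal D_i=\mathcal E_i\setminus(\mathcal E_1\cup\dots\cup\mathcal E_{i-1}).$$

The events $\mathcal D_i$ are pairwise disjoint.

If $S$ is exceptional for the $i$th merge, then $\mathcal E_i$ occurs and $x_i\notin S$. Moreover, $L_{T_{i-1}}(S)\le t$, so by (a) none of $\mathcal E_1,\dots,\mathcal E_{i-1}$ occurs. Summing Lemma 4 over the merges gives

$$\Pr(L_{T_0}(S)\le t)-\Pr(L_{T_h}(S)\le t)\le\sum_{i=1}^h\Pr(\mathcal D_i,\ x_i\notin S).$$

By (b), interchanging $x_i$ and $z$ preserves the event $\mathcal D_i$. It also preserves the law of $S$. Therefore

$$\sum_{i=1}^h\Pr(\mathcal D_i,\ x_i\notin S)=\sum_{i=1}^h\Pr(\mathcal D_i,\ z\notin S)\le\Pr(z\notin S)=\frac kN .$$

This proves (1). If $2t\ge s$, no $s$-set is exceptional, and Lemma 4 gives the comparison with no error term.

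Finally, let $s>(k+1)t$. One of the $k+1$ runs on the path has more than $t$ vertices, so $\Pr(X_k(P_N)\le t)=0$. On the star, output is one if the hub is withdrawn and is $s>t$ otherwise. The corresponding probability is exactly $k/N$. ∎

## Appendix B. Proof of the bound for designed holdings

On a cycle, two withdrawals can destroy much more than the sum of their separate losses. This cannot happen on a tree.

**Lemma 5 (Subadditivity on trees).** *If $T$ is a tree on $V$ and $J\subseteq V$, then*

$$N-L_T(V\setminus J)\le\sum_{v\in J}\rho_T(v).$$

*Proof.* The claim is trivial if $J$ is empty. Otherwise, for each $v\in J$, let $U_v$ be the vertex set of a largest component of $T-v$. It omits exactly $\rho_T(v)$ vertices. The set $\bigcap_{v\in J}U_v$ avoids $J$ and has at least $N-\sum_{v\in J}\rho_T(v)$ elements. As an intersection of subtrees of a tree, it is connected or empty. ∎

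*Proof of Theorem 2.*

*Part (i).* Let $T$ be a spanning tree of $G$. Lemma 5 and (2) give

$$R(G,H)\le R(T,H)\le\sum_{v\in V}\rho_T(v)\le F_N .\tag{7}$$

If $N\le2n-1$, then $m=\lceil N/2\rceil$ and $F_N=m(N+1-m)$, as required.

If $N\ge2n-1$, then $m=n$. Choose instead a subtree $T$ of $G$ whose vertex set $U$ has $2n-1$ elements. Apply Lemma 5 within $T$ to the sets $H_i\cap U$. Since $F_{2n-1}=n^2$, we obtain

$$\sum_iL_G(V\setminus H_i)\ge\sum_iL_T(U\setminus H_i)\ge n(2n-1)-\sum_{v\in U}\rho_T(v)\ge n(n-1).\tag{8}$$

Hence $R(G,H)\le n(N+1-n)$.

For attainment, let $r_i^*$ be player $i$'s loss on the path with holdings in rotation. Any $n$ consecutive positions meet every holding, so

$$r_i^*\ge N+1-n\qquad\text{for all }i.\tag{9}$$

If $N\ge2n-1$, this meets the upper bound, and every $r_i^*$ equals $N+1-n$.

If $N\le2n-1$, each player holds one or two positions. A player with two holds $j$ and $j+n$ for some $j\le N-n$. These positions lie on opposite sides of the midpoint, so

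$$\rho_{P_N}(j)+\rho_{P_N}(j+n)=j+(N+1-j-n)=N+1-n .\tag{10}$$

By Lemma 5 and (9), her loss equals this sum. Thus $\sum_ir_i^*=\sum_j\rho_{P_N}(j)=F_N$.

*Part (ii).* Suppose that $G$ has a vertex of degree at least three. The tree used in (7) or (8) has order $\min\{N,2n-1\}\ge5$, and we may grow it from three edges at that vertex. Inequality (2) is then strict for this tree, so $G$ cannot attain the bound. Only paths and cycles remain, and the path attains the bound by (i).

On the cycle, player $i$'s departure leaves at most $k_i$ nonempty runs. Hence $L_{C_N}(V\setminus H_i)\ge N/k_i-1$. By the inequality of arithmetic and harmonic means,

$$\sum_iL_{C_N}(V\setminus H_i)\ge N\sum_i\frac1{k_i}-n\ge n(n-1),$$

and equality requires $k_i=N/n$ for all $i$. Therefore

$$R(C_N,H)\le n(N+1-n)\le m(N+1-m),$$

and the cycle can attain the bound only if $n$ divides $N$. The case $N=n$ is excluded because $N<F_N$.

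Conversely, if $N/n$ is an integer at least two, then under rotation every departure from the cycle leaves runs of exactly $n-1$ positions. This attains the bound.

*Part (iii).* The function $r\mapsto B(N)-B(N-r)$ is nondecreasing, concave, and zero at zero. On $\{0,\dots,N\}$ it is thus a nonnegative combination of the functions $\min\{r,\tau\}$, for $\tau=1,\dots,N$. It suffices to prove, for each such $\tau$, that

$$\sum_i\min\{r_i,\tau\}\le\sum_i\min\{r_i^*,\tau\}.\tag{11}$$

If $\tau\le N+1-n$, the right side is $n\tau$ by (9), and (11) is immediate. If $\tau>N+1-n$ and $N\ge2n-1$, the right side is $n(N+1-n)$, and (11) follows from (i).

In the remaining case, $\tau>N+1-n$ and $N<2n-1$. For a spanning tree $T$ of $G$,

$$\sum_i\min\{r_i,\tau\}\le\sum_{v\in V}\min\{\rho_T(v),\tau\}\le\sum_{j=1}^N\min\{\rho_{P_N}(j),\tau\}=\sum_i\min\{r_i^*,\tau\}.$$

The first step uses Lemma 5 and the subadditivity of $\min\{\cdot,\tau\}$. The second is Theorem 1(i) with $k=1$ and the function $x\mapsto\max\{x,N-\tau\}$. The last uses (10), since the loss of each two-position holding is the sum of its separate losses and is less than $\tau$. ∎

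## References

Angulo, M.T., 2026. Who pays for a connected public good? arXiv:2609.10565.

Bollobás, B., Tyomkyn, M., 2010. Walks and paths in trees. arXiv:1002.2768.

Brown, J., Mol, L., 2017. The shape of node reliability. arXiv:1703.10573.

Csikvári, P., 2010. On a poset of trees. *Combinatorica* 30, 125–137.

Csikvári, P., 2013. On a poset of trees II. *Journal of Graph Theory* 74, 81–103.

Goldschmidt, O., Jaillet, P., LaSota, R., 1994. On reliability of graphs with node failures. *Networks* 24, 251–259.

Haslegrave, J., 2021. The path minimises the average size of a connected induced subgraph. arXiv:2103.16491.

Holst, L., 1980. On the lengths of the pieces of a stick broken at random. *Journal of Applied Probability* 17, 623–634.

Kelmans, A.K., 1981. On graphs with randomly deleted edges. *Acta Mathematica Academiae Scientiarum Hungaricae* 37, 77–88.

Lombardi, M., Ciardiello, F., Liu, E., 2026. Optimal network design under node failures. arXiv:2611.21856.

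Uğurlu, O., 2026. Objective transfer in single-node network criticality: optimal constants and exact separation thresholds. arXiv:2609.34394.

Vince, A., 2021. A lower bound on the average size of a connected vertex set of a graph. arXiv:2103.15174.
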